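# Proportionally Fair Clustering and the Shape of a Geodesic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which metric spaces admit proportionally fair clusterings. A set of $k$ centers is *proportionally fair* for $n$ agents if no group large enough to deserve a center can name a location that all its members strictly prefer. Micha and Shah [14] proved that such a clustering always exists on a tree, and asked about other spaces. We consider all geodesic spaces, a class that includes networks, normed spaces, and complete Riemannian manifolds. We let any group of more than $n/(k+1)$ agents deviate (the Droop quota).

We show that exact fairness can be guaranteed in a geodesic space if and only if the space is a tree. In every other geodesic space, no approximation factor below $13/12$ can be guaranteed when centers may be placed anywhere. No factor below $2$ can be guaranteed when they must come from a given finite set. If the space is complete and not simply connected, the optimal factor with free placement is exactly $2$, where the upper bound is due to Cookson, Deltl, and Oh [7].

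We also determine the best additive guarantee in every geodesic space: up to absolute constants, it equals the Gromov hyperbolicity $\delta$. A greedy algorithm achieves additive error $8\delta$, in polynomial time when there are finitely many feasible centers.

Our lower bounds extend to the original quota of $n/k$ whenever the space contains two distant copies of the hard instance. Under that quota, we also show that the optimal factor is $2$ for unweighted planar graphs in which every node is both an agent and a feasible center.

## 1 Introduction

Clustering algorithms are used to decide where clinics, schools, and transit stops should go. The data points are then people, and each of them would like a center nearby. Minimizing total distance can leave a large community with far fewer centers than its size warrants. Chen et al. [3] proposed *proportional fairness* to prevent this: a group holding a $1/k$ share of the population should be unable to find a location that serves every member better than the $k$ chosen centers do. A clustering is $\rho$-*proportionally fair* if no such group can improve by a factor of more than $\rho$.

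Whether this demand can be met depends on the terrain. Consider three equally large villages, spaced evenly on a ring road around a lake, that must share one clinic. Wherever it is built, two of the villages can agree on a site that halves both of their journeys. This example is due to Filtser and Filtser [8]. If the roads form a tree, some site is safe from every majority.

Earlier work has mostly studied either the worst case over all metrics or one family of spaces at a time. Chen et al. [3] achieve the factor $1+\sqrt2$ in every metric, and Cookson, Deltl, and Oh [6] show that no factor below $2.1508$ is possible in general. When every agent's location is a feasible center, the worst-case factor is $2$ [7]. Micha and Shah [14] study centers that may be placed anywhere. They give an upper bound of $2$ for the $L^2$ distance, and lower bounds of $2/\sqrt3$ for $L^2$ and $1.4$ for $L^1$ and $L^\infty$. They also give an exact algorithm for trees. Li et al. [13] study a variant in which a deviating group adds up its members' distances. The case of one center and majority deviations is the plurality point problem [1, 8, 12].

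Micha and Shah point out that trees were the widest interesting class known to admit exact fairness, and ask what happens beyond them. In particular, they ask about trees in which only some nodes are feasible centers, and about graphs in which every node is an agent. Behind these questions lies a general one: *which property of a space determines how fair its clusterings can be?*

### 1.1 Our Contribution

We address this question for geodesic spaces, in which any two points are joined by a shortest path. Unless stated otherwise, groups of more than $n/(k+1)$ agents may deviate, as in [7]. Section 2 explains this choice, and shows how two distant copies of a hard instance give the same lower bound for the quota $n/k$.

In Section 3, we give a greedy algorithm under which no sufficiently large group can improve every member's distance by more than $8\delta$. Here $\delta$ is the Gromov hyperbolicity, a standard measure of how far a metric is from a tree. The algorithm works in every metric with any finite set of feasible centers. For $\delta=0$, it answers the question about trees with restricted centers.

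In Sections 4 and 5, we prove a converse, which is our main result. Every geodesic space with $\delta>0$ forces additive error $\Omega(\delta)$. This remains true if we also allow a fixed multiplicative factor below $13/12$ with free placement, or below $2$ with restricted centers. Hence, trees are the only geodesic spaces that always admit exact fairness, and no other geodesic space comes arbitrarily close. As a by-product, we raise the lower bound for $L^1$ and $L^\infty$ from $1.4$ to $3/2$ in dimension at least five.

In Section 6, we show that any guarantee below $2$ with free placement forces a complete geodesic space to be simply connected. Together with the upper bound of [7], this gives the exact factor for every finite network and every polygonal region with a hole.

Finally, in Section 7, we turn to unweighted graphs. We transfer the additive bounds to them. We also show that the optimal factor is $2$ when every node is an agent and a feasible center, even for planar graphs of maximum degree three.

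Several ideas come from earlier work. The algorithm extends the tree algorithm of [14] in the spirit of the packing and covering theorems for hyperbolic spaces of Chepoi and Estellon [5] and Chepoi, Dragan, and Vaxès [4]. Section 4 draws on the link between isoperimetry and hyperbolicity, due to Gromov [10] and sharpened by Wenger [17]. Section 6 uses a loop subdivision argument of the kind found in Gromov [9] and Papasoglu [15]. We prove everything that we need from these sources.

## 2 Preliminaries

An *instance* in a metric space $(\mathcal X,d)$ consists of a set $\mathcal N$ of $n$ agents located in $\mathcal X$, a nonempty set $\mathcal M\subseteq\mathcal X$ of feasible centers, and an integer $k\ge1$. Agents may share a location. A *$k$-clustering* is a nonempty set $X\subseteq\mathcal M$ of at most $k$ centers. The cost of agent $i$ is $d(i,X)=\min_{x\in X}d(i,x)$.

▶ **Definition 1.** *Let $\rho\ge1$ and $a\ge0$, and let $q$ be a quota. A set $S$ of at least $q$ agents* blocks *$X$ via $y\in\mathcal M$ if*
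$$\rho\cdot d(i,y)+a<d(i,X)\qquad\text{for all } i\in S.$$
*We call $X$* $(\rho,a)$-proportionally fair *if no set blocks it. We omit $a$ when $a=0$, and call $X$* exactly *fair when also $\rho=1$.*

The *Hare quota* $\lceil n/k\rceil$ is the one used in [3, 14]. Our default is the *Droop quota* $q=\lfloor n/(k+1)\rfloor+1$. It is never larger, so our upper bounds hold for both. It also satisfies $\lfloor n/q\rfloor\le k$.

The two quotas have the same worst case over all metrics [6], but they can differ in a fixed space, because the Hare quota may leave one center to spare. For example, a circle always has an exactly fair clustering under the Hare quota: open a center at every $\lceil n/k\rceil$-th agent and at the last agent.

We use the following result of Cookson, Deltl, and Oh [7, Theorem 1.1]: *if $\mathcal N\subseteq\mathcal M$, then a $2$-proportionally fair clustering exists under the Droop quota, whether $\mathcal M$ is finite or infinite.*

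The space is *geodesic* if any two points $u,v$ are joined by a path of length $d(u,v)$. We write $[u,v]$ for a chosen such path. The *optimal factor* of $\mathcal X$ is the infimum of all $\rho$ such that every instance with $\mathcal M=\mathcal X$ has a $\rho$-proportionally fair clustering.

▶ **Definition 2.** *Let $(u|v)_r=\frac12\big(d(r,u)+d(r,v)-d(u,v)\big)$. The* hyperbolicity *$\delta(\mathcal X)\in[0,\infty]$ is the infimum of all $\delta\ge0$ such that*
$$(u|v)_r\ \ge\ \min\{(u|w)_r,\ (w|v)_r\}-\delta\qquad\text{for all } r,u,v,w\in\mathcal X. \tag{1}$$

In a tree rooted at $r$, the number $(u|v)_r$ is the depth at which the paths to $u$ and $v$ separate, and (1) holds with $\delta=0$. Conversely, the geodesic spaces with $\delta(\mathcal X)=0$ are exactly the real trees [2, 10]. We simply call them *trees*.

Our lower bounds in geodesic spaces use coalitions of two agents, for which there is a simple test.

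▶ **Lemma 3.** *Let $\mathcal M=\mathcal X$ be geodesic, and let $q=2$. Two agents $i,j$ block $X$ if and only if*
$$d(i,X)+d(j,X)>\rho\cdot d(i,j)+2a.$$
*In that case, they block via a point of $[i,j]$.*

Proof. Necessity follows from the triangle inequality. Conversely, the two costs differ by at most $d(i,j)$, so the displayed inequality implies that both exceed $a$. The point that divides $[i,j]$ in the ratio $(d(i,X)-a):(d(j,X)-a)$ then satisfies Definition 1. ◀

A *witness against* $(\rho,a)$ is an instance with $n=2k+1$ agents that has no $(\rho,a)$-proportionally fair clustering. Its Droop quota is $2$. The next lemma is the duplication argument used in [3, 6, 14].

▶ **Lemma 4.** *Consider two witnesses against $(\rho,a)$ in a geodesic space, either both with $\mathcal M=\mathcal X$ or both with finite $\mathcal M$. Let $R$ bound, for each witness, the diameter of $\mathcal N$ in the first case and of $\mathcal N\cup\mathcal M$ in the second. Suppose that the two sets of agents are at distance $\Lambda>2(\rho R+a)$. Then their union, with $k=n/2$, has no $(\rho,a)$-proportionally fair clustering under the Hare quota.*

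Proof. If the witnesses have $k_1$ and $k_2$ centers, then $k=k_1+k_2+1$, and the Hare quota is $2$. Given a clustering, assign each center to the nearer set of agents. One witness, say the first, receives at most $k_1$ centers. These are feasible for it because $\Lambda>2R$. If it receives none, add an arbitrary feasible one.

Two of its agents block these centers via a point within distance $R$ of both. Every other center is at distance at least $\Lambda/2>\rho R+a$ from them. Hence, they block the whole clustering. ◀

The lemma applies in every normed space, by translating a witness. It also applies to two copies of any geodesic space joined by a long segment. There, witnesses remain witnesses, since collapsing everything outside one copy to its attachment point increases no distance.

## 3 Clustering in Hyperbolic Spaces

We begin with the upper bound. Fix an agent $r$ as the root, and abbreviate $|w|=d(r,w)$ and $(u|v)=(u|v)_r$.

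The algorithm looks for the deepest branch that still holds $q$ unserved agents. It describes this branch by an agent $u$ and a depth $h$. The space need not contain a point at depth $h$ on the way to $u$. However, in a tree, the distance from $w$ to that point would be
$$\varphi_{u,h}(w)=|w|+h-2\min\{(w|u),\,h\}.$$
The algorithm opens the feasible center that minimizes this quantity.

**Algorithm 1** Deepest Branch First.

1. $U\leftarrow\mathcal N$ and $X\leftarrow\emptyset$
2. **while** $|U|\ge q$ **do**
3. &emsp;Choose $u\in U$ and $T\subseteq U$ with $|T|=q$ to maximize $h=\min_{i\in T}(i|u)$
4. &emsp;Add to $X$ a point $x\in\mathcal M$ that minimizes $\varphi_{u,h}$
5. &emsp;$U\leftarrow U\setminus T$
6. **return** $X$

If $\mathcal M$ is finite, the algorithm takes $O(k(n^2+|\mathcal M|))$ arithmetic operations, and it does not need to know $\delta$. If $\mathcal M=\mathcal X$ is geodesic, the minimum in line 4 is also attained. Indeed, $\varphi_{u,h}$ is nonnegative, and it vanishes at the point of $[r,u]$ at distance $h\le|u|$ from $r$.

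▶ **Theorem 5.** *Suppose that $\mathcal M$ is finite, or that $\mathcal M=\mathcal X$ is geodesic. If $\delta=\delta(\mathcal N\cup\mathcal M)$ is finite, then Algorithm 1 returns a $(1,8\delta)$-proportionally fair $k$-clustering.*

Proof. There are $\lfloor n/q\rfloor\le k$ rounds. Fix a set $S$ of $q$ agents and a point $y\in\mathcal M$. We find $w\in S$ with $d(w,X)\le d(w,y)+8\delta$.

Consider the first round that removes a member $i$ of $S$. Let $u$, $h$, and $x$ be the choices in that round, and write $\varphi=\varphi_{u,h}$. All of $S$ was still in $U$, so the agent $i$ and the set $S$ were an option in line 3. Hence, some $j\in S$ satisfies
$$(i|j)\le h\le(i|u).$$

Let $b_w=\min\{(w|u),h\}$ and $E(w,w')=(w|w')+h-b_w-b_{w'}$. Expanding the definitions gives
$$d(w,w')=\varphi(w)+\varphi(w')-2E(w,w').$$
By (1), we have $(w|w')\ge\min\{b_w,b_{w'}\}-\delta$. Since $\max\{b_w,b_{w'}\}\le h$, it follows that $E(w,w')\ge-\delta$. Using $\varphi(x)\le\varphi(y)$, we obtain
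$$d(w,x)-d(w,y)\le2\delta+2E(w,y)$$
for every agent $w$. It therefore suffices to show that $E(i,y)\le3\delta$ or $E(j,y)\le3\delta$. Note that $b_i=h$, and that (1) gives $b_y\ge\min\{(i|y),h\}-\delta$.

- **Case 1:** $(i|y)\le h+\delta$. Then $E(i,y)=(i|y)-b_y\le2\delta$.
- **Case 2:** $(i|y)>h+\delta$. Then $b_y\ge h-\delta$. By (1), we have $\min\{(i|y),(j|y)\}\le(i|j)+\delta\le h+\delta$, so $(j|y)\le(i|j)+\delta$. Applying (1) to $j$, $i$, and $u$ gives $b_j\ge(i|j)-\delta$. Thus, $E(j,y)=\big((j|y)-b_j\big)+(h-b_y)\le3\delta$. ◀

Every subset of a tree has hyperbolicity zero. This answers one of the questions in [14].

▶ **Corollary 6.** *In a finite tree with positive edge lengths, an exactly fair clustering can be computed in polynomial time for any agents and any nonempty set of feasible nodes.*

## 4 Loops Without Shortcuts

To prove a converse, we must find a hard instance in a space about which we know only that it is not a tree. The space need not contain any cycle that preserves distances; the Euclidean plane contains none. We instead find a loop in which every chord is fairly long. The idea is to define a notion of enclosed area, and take a loop that encloses nearly the most area for its length. A short chord would split it into two loops, one of which does better.

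In this section, loops are closed paths of finite length. Given $1$-Lipschitz functions $f,g:\mathcal X\to\mathbb R$, the *area* of a loop $\gamma$ is the Riemann–Stieltjes integral
$$A(\gamma)=\int f(\gamma(s))\,\mathrm d g(\gamma(s)).$$
This integral is additive along paths, and changes sign when a path is reversed. We first show that some short loop has large area.

▶ **Lemma 7.** *Let $\mathcal X$ be geodesic, with $\delta(\mathcal X)\ge\delta>0$ for a real number $\delta$. Then there exist $t\ge\delta/4$, $1$-Lipschitz functions $f:\mathcal X\to[0,t]$ and $g:\mathcal X\to\mathbb R$, and a loop of length at most $24t$ and area $t^2$.*

Proof. The *width* of a geodesic triangle is the largest distance from a point on one side to the union of the other two sides. We first recall why a bound $\tau$ on all widths implies $\delta(\mathcal X)\le3\tau$.

By connectedness, some point $m\in[u,v]$ is within $\tau$ of both $[r,u]$ and $[r,v]$. Then $d(r,u)\ge d(r,m)+d(m,u)-2\tau$, and likewise for $v$. Adding these two inequalities gives the upper bound in
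$$(u|v)_r\le d(r,[u,v])\le(u|v)_r+2\tau,$$
and the lower bound is the triangle inequality. Since $[u,v]$ lies within $\tau$ of $[u,w]\cup[w,v]$, inequality (1) follows with $3\tau$.

Hence, some triangle $uvz$ has width $t\ge\delta/4$. Say that the width is attained at $p\in[u,v]$. The open ball $B$ of radius $t$ around $p$ is disjoint from $[u,z]\cup[v,z]$.

Let $p_1\in[u,p]$ be at distance $\min\{2t,d(p,u)\}$ from $p$, and define $p_2\in[p,v]$ in the same way. Let $p_i'$ be a point of $[u,z]\cup[v,z]$ nearest to $p_i$. The path $[p_i,p_i']$ has length at most $t$. It avoids $B$, because either $d(p,p_i)=2t$ or $p_i'=p_i$. Also, $d(p,p_i')\le3t$.

We claim that some path of length at most $20t$ joins $p_1$ to $p_2$ and avoids $B$. If $p_1'$ and $p_2'$ lie together on $[u,z]$ or together on $[v,z]$, we join them along that side, for a total length of at most $8t$. So assume that they do not.

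Suppose that $p_1'\in[v,z]$ and $p_2'\in[u,z]$. Then $p_1\ne u$ and $p_2\ne v$, so $d(p_1,p_2)=4t$. We have
$$d(u,p_2)-t+d(p_2',z)\ \le\ d(u,z)\ \le\ d(u,p_1)+t+d(p_1',z).$$
This gives $d(p_1',z)\ge d(p_2',z)+2t$. The same argument from $v$ gives $d(p_2',z)\ge d(p_1',z)+2t$, a contradiction. Therefore, $p_1'\in[u,z]$ and $p_2'\in[v,z]$.

Walk from $p_1'$ toward $z$ for distance $5t$, stopping early if $z$ is reached, and call the endpoint $w$. Let $w'$ be a point of $[u,v]\cup[v,z]$ nearest to $w$. If $w=z$, then $w'=z$. Otherwise, $d(u,w)\ge d(u,p)+2t$, so every point of $[w,w']$ is at distance at least $d(u,p)+t$ from $u$. In both cases, $[w,w']$ avoids $B$ and $d(p,w')\le9t$.

If $w'\in[v,z]$, continue along that side to $p_2'$, and then to $p_2$. The total length is at most $t+5t+t+12t+t=20t$. Otherwise, $w'$ lies on $[p,v]$ outside $B$, and we continue along $[p,v]$ to $p_2$, for a smaller total. This proves the claim.

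Now, let $f=\max\{0,\,t-d(p,\cdot)\}$ and $g=d(u,\cdot)$. Go from $p_1$ to $p_2$ along $[u,v]$, and return by the path just constructed. This loop has length at most $24t$. On the return path, $f$ vanishes. On the outward path, the integral is $\int_{-t}^{t}(t-|s|)\,\mathrm ds=t^2$. ◀

Fix $\alpha=1.99$, and define
$$F(\ell,w)=(\ell+w)^\alpha+(1-\ell+w)^\alpha.$$
We take the exponent slightly below $2$ so that very small loops cannot be extremal.

▶ **Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal X$ and $\delta$ be as in Lemma 7, and let $0<\eta\le1/2$. Then $\mathcal X$ contains a loop of some length $L\ge c_0\delta$ such that, whenever $0<\ell\le1/2$, $w\ge0$, and $F(\ell,w)<1-\eta$, any two positions that cut the loop into two arcs of length at least $\ell L$ are at distance more than $wL$.*

Proof. Take $t$, $f$, and $g$ from Lemma 7. A loop of length $L$ satisfies $|A|\le tL$. It also satisfies $|A|\le L^2/2$, because subtracting a constant from $f$ does not change the area, and $f$ stays within $L/2$ of its initial value. Hence,
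$$\Phi=\sup_\gamma\frac{|A(\gamma)|}{\operatorname{length}(\gamma)^\alpha}$$
is finite, where $\gamma$ ranges over loops of positive length. By Lemma 7, $\Phi\ge t^{2-\alpha}/24^\alpha$.

Choose a loop $\gamma$ of length $L$ with $|A(\gamma)|\ge(1-\eta)\Phi L^\alpha$. Comparing this with $|A(\gamma)|\le L^2/2$ gives $L\ge24^{-199}\,t$. We can therefore take $c_0=24^{-199}/4$.

Suppose that two positions at distance $w'L$ cut $\gamma$ into arcs of lengths $\ell'L$ and $(1-\ell')L$, where $\ell'\le1/2$. Close both arcs with the same geodesic, traversed in opposite directions. The areas of the two resulting loops add up to $A(\gamma)$, so
$$(1-\eta)\Phi L^\alpha\le|A(\gamma)|\le\Phi L^\alpha F(\ell',w').$$
The function $F$ increases in its second argument. In its first argument, it is convex and symmetric about $1/2$, and thus nonincreasing on $[0,1/2]$. If $\ell'\ge\ell$ and $w'\le w$, we would get $F(\ell,w)\ge1-\eta$. ◀

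Next, we inscribe a polygon with equal sides in this loop. We use the KKM lemma [11]: *closed subsets $C_i$ of the standard simplex, one per coordinate, have a common point if every point of the simplex belongs to $C_i$ for some $i$ in its support.*

▶ **Lemma 9.** *Let $\mathcal X$ and $\delta$ be as in Lemma 7. There exist $s\ge c_0\delta/12$ and nine cyclically ordered points such that consecutive points are at distance exactly $s$, and all other pairs are at distance more than $4s/3$.*

Proof. Apply Lemma 8 with $\eta=0.001$, and rescale so that $L=1$. Direct evaluation gives
$$F(\tfrac12,\tfrac19)<0.76,\qquad F(\tfrac19,\tfrac1{12})<0.985,\qquad F(\tfrac29,\tfrac4{27})<0.997. \tag{2}$$

A point $(\ell_0,\dots,\ell_8)$ of the standard simplex cuts the loop, from a fixed starting position, into nine arcs of these lengths. Let $\sigma_i$ be the distance between the ends of arc $i$, plus $\max\{0,\ell_i-1/2\}$. Each $\sigma_i$ is continuous and nonnegative, and vanishes when $\ell_i=0$. Thus, the sets $C_i=\{\sigma_i=\max_j\sigma_j\}$ satisfy the hypothesis of the KKM lemma. At a common point, all the $\sigma_i$ have the same value $s$. The shortest arc shows that $s\le1/9$.

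Suppose that $\ell_i>1/2$. By the first bound in (2), the start of arc $i$ is at distance more than $1/9$ from the position halfway around the loop. That position is within $\ell_i-1/2$ of the end of the arc. This gives $\sigma_i>1/9$, a contradiction.

Hence, all nine sides have length exactly $s$. The longest arc has length in $[1/9,1/2]$, so the second bound in (2) gives $s>1/12$.

The function $x\mapsto F(2x,4x/3)$ is convex and equals $1$ at $x=0$. By the third bound in (2), its value at $s\in[1/12,1/9]$ is at most $1-\frac34\cdot0.003<1-\eta$. Two nonconsecutive vertices cut the loop into arcs of length at least $2s$. By Lemma 8, their distance exceeds $4s/3$. ◀

## 5 Lower Bounds Beyond Trees

We now place agents on these loops. The first step shows that an odd polygon with long diagonals is hard to serve, even when centers may be placed far from the polygon.

▶ **Lemma 10.** *Let $k\ge2$ and $\Delta>0$. Let $v_0,\dots,v_{2k}$ be cyclically ordered points such that consecutive points are at distance exactly $s$, and all other pairs are at distance at least $s+\Delta$. For every nonempty set $X$ of at most $k$ points, some $i$ satisfies*
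$$d(v_i,X)+d(v_{i+1},X)\ge s+\Delta/k.$$

Proof. Let $u_i=d(v_i,X)-s/2$, let $e=\max_i(u_i+u_{i+1})$, and let $\lambda=-\min_iu_i$. We must show that $\Delta\le ke$.

Group the vertices by their nearest center, breaking ties arbitrarily. Two members of a group satisfy $u_i+u_j\ge0$. If they are not consecutive, they satisfy $u_i+u_j\ge\Delta$. No three vertices are pairwise consecutive, so each group has at most two members with $u_i<\Delta/2$.

There are at most $k$ nonempty groups, so their sizes $m$ satisfy $\sum(m-2)\ge1$. Also, after any one vertex is deleted, the remaining vertices split into $k$ consecutive pairs.

- **Case 1:** $\lambda\ge\Delta/2$. Truncate every $u_i$ to the interval $[-\Delta/2,\Delta/2]$. Truncation preserves the inequalities $u_i+u_j\ge0$, and leaves each consecutive sum at most $\max\{e,0\}$.

  A group of size $m$ now has sum at least $(m-2)\Delta/2$. This is clear for $m=1$. For $m\ge2$, choose two members that include all those below $\Delta/2$. Their sum is nonnegative, and every other member equals $\Delta/2$. Hence, the total is at least $\Delta/2$. Deleting a smallest entry shows that the total is at most $-\Delta/2+k\max\{e,0\}$. Thus, $\Delta\le ke$.

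- **Case 2:** $\lambda<\Delta/2$. A group of size $m\le2$ has sum at least $(m-2)\Delta/2$. In a group of size $m\ge3$, choose three members that include all those below $\Delta/2$. Two of the three are not consecutive, so the group has sum at least
$$\Delta-\lambda+(m-3)\Delta/2=(m-2)\Delta/2+(\Delta/2-\lambda).$$
  At least one such group exists, so the total is at least $\Delta-\lambda$. Deleting a smallest entry shows that it is at most $-\lambda+ke$. Again, $\Delta\le ke$. ◀

▶ **Theorem 11.** *For every $\rho\in[1,13/12)$, there is $c(\rho)>0$ with the following property. Every geodesic space with $\delta(\mathcal X)\ge\delta>0$, where $\delta$ is finite, contains a witness against $(\rho,\,c(\rho)\delta)$ with nine agents, four centers, and $\mathcal M=\mathcal X$.*

Proof. Place the agents at the nine points of Lemma 9, and apply Lemma 10 with $k=4$ and $\Delta=s/3$. Under any clustering, two agents at distance $s$ have costs that sum to at least $13s/12$. By Lemma 3, they block for $a=(13/12-\rho)s/4$. Since $s\ge c_0\delta/12$, we can take $c(\rho)=(13/12-\rho)c_0/48$. ◀

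When the feasible centers are part of the instance, the same loops give a much larger factor.

▶ **Theorem 12.** *For every $\rho\in[1,2)$, there is $c'(\rho)>0$ with the following property. Every geodesic space with $\delta(\mathcal X)\ge\delta>0$, where $\delta$ is finite, contains a witness against $(\rho,\,c'(\rho)\delta)$ with finite $\mathcal M$. Its numbers of agents and feasible centers depend only on $\rho$.*

Proof. Let $\kappa=(2+\rho)/4<1$. Since $\alpha>1$, every sufficiently small $\ell>0$ satisfies
$$F(\ell,\kappa\ell)\le(2\ell)^\alpha+1-(1-\kappa)\ell<1.$$
Choose an odd $n\ge3$ and $\eta\in(0,1/2]$, depending only on $\rho$, such that $F(\ell,\kappa\ell)<1-\eta$ for both $\ell=2/(3n)$ and $\ell=4/(3n)$. Take the loop from Lemma 8, and let $b=L/(3n)$.

For each $i$ modulo $n$, place an agent $v_i$ at position $3ib$ along the loop, and a feasible center $y_i$ at position $(3i+1)b$. Let $k=(n-1)/2$. Since $n$ is odd, every clustering omits two consecutive centers $y_i$ and $y_{i+1}$.

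Measured along the loop, every open center is then at least $2b$ from $v_i$ and at least $4b$ from $v_{i+1}$. By Lemma 8, the costs of these two agents exceed $2\kappa b$ and $4\kappa b$. Their distances to $y_i$ are at most $b$ and $2b$. Hence, they block via $y_i$ for
$$a=(2\kappa-\rho)b=(1-\rho/2)b.$$
We can take $c'(\rho)=(1-\rho/2)c_0/(3n)$. ◀

Combining the upper and lower bounds gives our characterization.

▶ **Theorem 13.** *For a geodesic space $\mathcal X$, under the Droop quota, the following are equivalent.*

1. *$\mathcal X$ is a tree.*
2. *Every instance with $\mathcal M=\mathcal X$ or with finite $\mathcal M$ has an exactly fair clustering.*
3. *For some $\rho<13/12$, every instance with $\mathcal M=\mathcal X$ has a $\rho$-proportionally fair clustering.*
4. *For some $\rho<2$, every instance with finite $\mathcal M$ has a $\rho$-proportionally fair clustering.*

*Moreover, fix $\rho\in[1,13/12)$. The infimum of all $a$ such that every instance with $\mathcal M=\mathcal X$ has a $(\rho,a)$-proportionally fair clustering lies between $c(\rho)\,\delta(\mathcal X)$ and $8\,\delta(\mathcal X)$. For instances with finite $\mathcal M$, the same holds for every $\rho\in[1,2)$, with $c'(\rho)$ in place of $c(\rho)$.*

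Proof. Theorem 5 shows that statement 1 implies statement 2, which clearly implies statements 3 and 4. A geodesic space that is not a tree has positive hyperbolicity. Hence, by Theorems 11 and 12, each of statements 3 and 4 implies statement 1. The additive bounds follow from the same three theorems. If $\delta(\mathcal X)=\infty$, we apply the lower bounds with arbitrarily large $\delta$. ◀

Thus, approximate guarantees improve themselves. Suppose that a geodesic space admits a factor of $1.99$ and additive error $a$ for every finite set of feasible centers. Then Algorithm 1 achieves factor $1$ and additive error $O(a)$ in that space.

Lemma 10 also improves the lower bound of $1.4$ from [14] in higher dimensions.

▶ **Corollary 14.** *In $\mathbb R^t$ with $t\ge5$, with the $L^1$ or $L^\infty$ distance and $\mathcal M=\mathbb R^t$, no factor below $3/2$ can be guaranteed, even under the Hare quota.*

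Proof. Both spaces contain five points with consecutive distances $1$ and all other distances $2$. For $L^1$, take $v_i=(e_i+e_{i+1})/2$, where $e_i$ are the unit vectors and indices are modulo $5$. For $L^\infty$, take the rows of the distance matrix of the $5$-cycle. Apply Lemma 10 with $k=2$ and $s=\Delta=1$, followed by Lemmas 3 and 4. ◀

## 6 Spaces with Holes

In many spaces, we can determine the optimal factor exactly. The example of the lake relied on a perfect ring road. We show that any hole has the same effect, whatever its shape, and wherever else centers may be placed.

▶ **Theorem 15.** *Let $\mathcal X$ be a complete geodesic space that is not simply connected. For every $\rho\in[1,2)$, it contains a witness against $(\rho,0)$ with three agents, one center, and $\mathcal M=\mathcal X$. Hence, its optimal factor under the Droop quota is exactly $2$.*

Proof. The upper bound is the result of [7] quoted in Section 2. For the lower bound, suppose that there is no such witness for some $\rho<2$. We show that $\mathcal X$ is simply connected. Let $\theta=(1+\rho)/3<1$.

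Consider a loop of length $L$. Place three agents on it so that they cut it into arcs of length $L/3$, and let $z$ be a $\rho$-proportionally fair center. By Lemma 3, any two of the agents satisfy $d(i,z)+d(j,z)\le\rho L/3$. Joining the agents to $z$ by geodesics therefore splits the loop into three loops, each of length at most $\theta L$.

We first use this to show that *every loop of finite length $L$ extends to a continuous map of the disc whose image has diameter at most $3L/(1-\theta)$.*

If $L=0$, use a constant map. Otherwise, draw the three radii that end at the agents, and map them to the geodesics from $z$. The boundary of each sector now maps to a loop of length at most $\theta L$. From the interior of each sector, remove a small open round disc of at most half the current radius, whose closure misses the sector's boundary. The rest of the sector is an annulus. Identify it with $S^1\times[0,1]$, and extend the map so that it is constant in the second coordinate. The boundary of each removed disc then maps to a loop of length at most $\theta L$. Repeat the construction inside each removed disc.

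Suppose that the boundary of a disc maps to a loop of length $L'$. All values later assigned inside that disc lie within $(\theta+\theta^2+\cdots)L'$ of the loop. Thus, they form a set of diameter at most $3L'/(1-\theta)$. In generation $j$, we have $L'\le\theta^jL$.

The only points left without a value are intersections of infinite nested sequences of removed discs. By completeness, each has a unique limiting value, and the diameter bound gives continuity there. Every other point has a neighborhood covered by finitely many closed pieces on which the map is continuous. This proves the claim.

Now, let $\gamma:S^1\to\mathcal X$ be any continuous map. Inscribe an equilateral triangle in the disc. On each outer chord, add a triangle whose third vertex is the midpoint of the arc cut off by the chord, and repeat. These triangles cover the open disc in a locally finite way. Map each chord to a geodesic between the images of its ends under $\gamma$, and fill each triangle using the claim.

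As the generation grows, the diameters of the triangles tend to zero. By the claim and the uniform continuity of $\gamma$, so do the diameters of their images. Every triangle has a vertex on $S^1$, where the map agrees with $\gamma$. Hence, the map is continuous on the closed disc and extends $\gamma$. This shows that $\mathcal X$ is simply connected, a contradiction. ◀

The theorem applies, for example, to a polygonal region with a hole under the shortest-path distance, and to every torus. It also completes the picture for *networks*, by which we mean finite connected graphs with positive edge lengths in which agents and centers may lie anywhere along the edges.

▶ **Corollary 16.** *Under the Droop quota, the optimal factor of a network is $1$ if it is a tree, and $2$ otherwise.*

## 7 Clustering in Graphs

We finally consider a finite connected unweighted graph $G=(V,E)$, with agents and centers at its nodes. Write $\delta(G)$ for the hyperbolicity of its shortest-path metric on $V$. Our additive bounds survive with only a small loss.

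▶ **Corollary 17.** *Under the Droop quota, every instance in $G$ has a $(1,8\delta(G))$-proportionally fair clustering, computable in polynomial time. Conversely, suppose that every instance with $\mathcal M=V$ has a $(\rho,a)$-proportionally fair clustering, where $\rho<13/12$. Then $\delta(G)\le(a+3)/c(\rho)$. If the guarantee holds for every nonempty $\mathcal M\subseteq V$ and $\rho<2$, then $\delta(G)\le(a+3)/c'(\rho)$.*

Proof. The first statement follows from Theorem 5. For the others, we may assume that $\delta(G)>0$. View $G$ as a network with unit edges, whose hyperbolicity is at least $\delta(G)$. Take the witness from Theorem 11 or 12. Move every agent, feasible center, and point of deviation to a nearest node. Each distance changes by at most $1$, so the additive margin of a blocking pair falls by at most $\rho+1\le3$. ◀

Micha and Shah [14] single out the case $\mathcal N=\mathcal M=V$, in which each node holds exactly one agent. A lower bound of $2$ is known for $\mathcal N=\mathcal M$ in general metrics [6]. There, a similar result is credited to the thesis of Trinh [16], which we have not consulted and which may overlap with the next theorem. We show that the bound holds in very simple graphs, with every node an agent. The construction is the ring road of [8], with binary trees playing the role of the villages.

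▶ **Theorem 18.** *For every $\rho\in[1,2)$, there is a connected unweighted planar graph of maximum degree three such that the instance with $\mathcal N=\mathcal M=V$ and $k=5$ has no $\rho$-proportionally fair clustering, even under the Hare quota. By [7], the factor $2$ is therefore optimal for such instances.*

Proof. Let $h\ge11$, $L=h^2$, and $w=2^h-1$. A *branch* contains a cycle of length $3L$ with three evenly spaced *hubs*. Each hub is joined by an edge to the root of its own complete binary tree with $w$ nodes. All nodes of this tree are within distance $h$ of the hub.

Take three branches and a new node $o$. Join $o$ to a non-hub node of each cycle by a path of length $2L$, and count the interior nodes of this path as part of the branch. The graph is planar and has maximum degree three. It has $n=9w+15L-2\le10w$ nodes, so the Hare quota is at most $2w$.

Under any clustering, some branch contains at most one center. All centers outside that branch are at distance at least $2L$ from its cycle. Let $\bar x$ be the node of the cycle nearest to the center in the branch, or any node of the cycle if there is no such center.

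Name the hubs $p_1,p_2,p_3$ so that $\bar x$ lies on the arc from $p_1$ to $p_2$, at distance $z\le L/2$ from $p_1$. Every node in the tree of $p_2$ has cost at least $L-z$. Every node in the tree of $p_3$ has cost at least $L+z$.

Let $y$ be the node on the arc from $p_2$ to $p_3$ at distance $\lfloor(L-z)/2\rfloor$ from $p_2$. Write $D=L-z$ for nodes of the first tree, and $D=L+z$ for nodes of the second. Each of these $2w$ nodes has cost at least $D\ge L/2$, and is within distance $D/2+h+1$ of $y$. Hence, each improves by a factor of at least
$$\frac{L/2}{L/4+h+1}=\frac{2h^2}{(h+2)^2}.$$
This exceeds $\rho$ when $h$ is large. ◀

## 8 Discussion

We have tied the fairness available in a geodesic space, under the Droop quota, to three features of its shape. Exact fairness requires a tree. The best additive guarantee is proportional to the hyperbolicity. In a complete space, any factor below $2$ with free placement requires simple connectivity.

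Several gaps remain. We do not determine the optimal factor of simply connected spaces other than trees, including $\mathbb R^t$ with the $L^1$, $L^2$, or $L^\infty$ distance. We also do not claim that $13/12$ is the true size of the gap above trees, or that $2$ is its true size for restricted centers. The constants in our additive lower bounds are absolute for each fixed $\rho$, but they are extremely small because of the exponent in Lemma 8. A direct argument might bring them much closer to the constant $8$ of Theorem 5.

Under the Hare quota, our lower bounds need two distant witnesses, and the circle shows that one cycle is not enough. Characterizing the individual spaces that admit exact fairness under that quota is open. So is the corresponding question for individual unweighted graphs, where our bounds lose an additive constant.

Finally, all our lower bounds in geodesic spaces come from coalitions of two agents. It would be interesting to know whether larger coalitions ever force a worse factor when centers may be placed anywhere. If they do not, finding the optimal factor of a space would reduce to a question about pairs of points.
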